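# Global Optimality of Stationary Points for Noisy Geodesically Convex Programs on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constrained minimization, on the unit sphere, of a geodesically convex function corrupted by an isotropic Gaussian field. The noise may be strong enough to destroy convexity. We prove that if the modulus of convexity exceeds an explicit threshold, then with high probability every approximately stationary point is approximately globally optimal. The objective and the constraints need be neither smooth nor separable, and the tolerances do not depend on the dimension. The optimal value is that of a surrogate problem with linear noise, and the threshold is sharp for this formula. For quadratic noise the threshold is zero at every amplitude. Consequently, a stochastic Riemannian primal-dual method reaches a near-optimal point from every feasible start, in a number of iterations independent of the dimension. We apply these results to non-negative and cone-constrained principal component analysis (PCA). The proof rests on a high-dimensional differentiation lemma, which extends the Kac–Rice method to approximate solutions of non-smooth problems.

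## 1. Introduction

Many estimation problems ask for a unit vector that fits noisy data and satisfies convex side conditions. Separating the signal from the noise gives a program

$$\min_{x\in\mathbb S}\ F(x)=f(x)-H(x)\qquad\text{subject to } x\in\mathcal K. \tag{1.1}$$

Here $\mathbb S$ is the unit sphere of $\mathbb R^n$, the set $\mathcal K$ and the function $f$ are geodesically convex, and $H$ is a random field. The field is part of the data, so an algorithm cannot average it out.

Khuzani and Li [14] proposed a stochastic primal-dual method for constrained problems on manifolds. Their guarantees in positive curvature assume geodesic convexity on the whole manifold, which on the sphere holds only for constants. Yet the method works well in their experiments on non-negative PCA, whose objective is not convex even on the feasible set.

We give a global guarantee for such problems. It rests on an effect of positive curvature: on the sphere, stationarity still implies near-optimality under noise far too strong for convexity to survive.

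### 1.1. Contributions

Let $H$ have covariance $\xi(\langle x,x'\rangle)/n$, and let $f$ be $\gamma$-strongly geodesically convex on $\mathcal K$. Our main result (Theorem 1) is that when

$$\gamma>\gamma_c=\frac{[\xi''(1)-\xi'(1)]_+}{\sqrt{\xi''(1)}}, \tag{1.2}$$

all approximately stationary points of (1.1) are nearly optimal. We also determine their value and their Lipschitz statistics. The formula for the value can fail whenever $0<\gamma<\gamma_c$ (Proposition 3).

We deduce dimension-free global convergence of the primal-dual method with separate primal and dual step sizes (Theorem 4). For non-negative PCA with a delocalized spike, every approximately stationary point performs as well as the maximum likelihood estimator, at every signal-to-noise ratio (Corollary 5).

The main obstacle is non-smoothness. The Kac–Rice formula counts exact critical points, whereas algorithms produce approximate ones. Near a corner of $\mathcal K$ or a kink of $f$, an approximate solution need not be close to an exact one. We show that every Lipschitz map of $\mathbb R^n$ is nearly affine, along Gaussian increments, at one of boundedly many scales. The exceptional probability is $e^{-Cn}$ with $C$ as large as we wish (Lemma 7). We then carry out the count at that scale.

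### 1.2. Previous Works

- *Geodesically convex optimization.* Rates of first-order methods were established in [19], and curvature-dependent lower bounds in [9]. These results require the minimized function itself to be convex.

- *Random landscapes.* For linear $f$ without constraints, (1.2) corresponds to the topological trivialization threshold of spherical spin glasses [4, 11]. Quadratic wells in flat space are treated in [5]. The closest work is by Huang and Sellke [12], who control all approximate critical points on products of spheres with a linear field. Their passage from exact to approximate critical points uses smoothness. Our determinant calculation follows this literature; see also [3].

- *Constrained PCA.* Montanari and Richard [17] found the asymptotic value and overlap of non-negative PCA, and attained them by approximate message passing. General cones were considered in [10], and message passing extends to non-separable maps [6]. These results concern global optimizers or particular iterations, rather than all stationary points.

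- *Gaussian comparison.* Replacing a random matrix by a random vector is the principle of the convex Gaussian min-max theorem [18], whose two-sided form requires convexity.

- *Quantitative differentiation.* Approximating a Lipschitz map by the Taylor polynomial of its heat evolution is an idea of Hytönen and Naor [13]. Counting bad scales comes from quantitative stratification [7]. We need a version with large deviation bounds at speed $n$.

Section 2 collects background, and Section 3 states the algorithm and the main theorems. Section 4 treats PCA. Section 5 contains the main proofs, with four lemmas proved in the appendices. Section 6 discusses limitations.

## 2. Preliminaries

### 2.1. Geodesic convexity

Let $d$ be the geodesic distance and $P_x=I-xx^T$, so that $\operatorname{grad}H(x)=P_x\nabla H(x)$. A set $\mathcal K\subset\mathbb S$ of diameter less than $\pi$ is *geodesically convex* if it contains the minimizing geodesic between any two of its points. A function $f$ on $\mathcal K$ is *$\gamma$-convex* if $f(c(t))-\gamma t^2/2$ is convex along every unit-speed geodesic $c$ in $\mathcal K$. Define

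$$\partial f(x)=\{\mu\perp x:\ f(x')\ge f(x)+\langle\mu,\log_xx'\rangle\ \text{ for all }x'\in\mathcal K\}.$$

By convexity along geodesics, this inequality remains valid with $\gamma d^2(x,x')/2$ added on the right. For the same reason, if $H$ is smooth and $x$ locally minimizes $f-H$ on $\mathcal K$, then $\operatorname{grad}H(x)\in\partial f(x)$.

Let $\mu\in\partial f(x)$, $\mu'\in\partial f(x')$ and $d=d(x,x')$. We have $\langle\mu,x'-x\rangle=\frac{\sin d}{d}\langle\mu,\log_xx'\rangle$. Adding the two subgradient inequalities therefore gives, for all real $r,r'$,

$$\langle (rx+\mu)-(r'x'+\mu'),\,x-x'\rangle\ \ge\ \tfrac{r+r'}2\|x-x'\|^2+\gamma\, d\sin d. \tag{2.1}$$

Let $\mathcal C=\mathbb R_+\mathcal K$, let $\mathcal C^\circ$ be its polar cone, and put $\mathcal N(x)=\mathcal C^\circ\cap x^\perp$. For smooth $f$ we have $\partial f(x)=\operatorname{grad}f(x)+\mathcal N(x)$.

### 2.2. Gaussian fields

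Fix a polynomial $\xi(q)=\sum_{k\ge1}\xi_kq^k$ with non-negative coefficients and degree at least two. Let

$$H(x)=n^{-1/2}\sum_k\sqrt{\xi_k}\,\langle W_k,x^{\otimes k}\rangle, \tag{2.2}$$

where the tensors $W_k$ have independent standard Gaussian entries. Put $s_1=\xi'(1)$, $s_2=\xi''(1)$ and $\theta=s_1/(s_1+s_2)$. Let

$$z(x)=\langle\nabla H(x),x\rangle,\qquad G(x)=P_x\nabla^2H(x)P_x.$$

We use two standard facts. The first follows by differentiating the covariance, and the second by a net argument.

**(G1)** For fixed $x\in\mathbb S$, the following are independent:

- the vector $\operatorname{grad}H(x)\sim\mathsf N(0,s_1P_x/n)$;
- the scalar $z(x)\sim\mathsf N(0,(s_1+s_2)/n)$;
- the centered Gaussian $H(x)-\theta z(x)$, of variance at most $\xi(1)/n$;
- the matrix $G(x)$, a GOE matrix on $x^\perp$ with off-diagonal variance $s_2/n$.

**(G2)** There is $B=B(\xi)\ge2$ such that, with probability at least $1-e^{-n}$, the field and its first three derivatives have operator norm at most $B-1$ on the unit ball.

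We also use Gaussian concentration, the Gaussian Poincaré inequality, the Sudakov–Fernique inequality and Wigner's theorem [1, 2].

## 3. Problem Statement and Algorithm

### 3.1. Primal-Dual Algorithm

A point $x\in\mathcal K$ is *$\varepsilon$-stationary* for (1.1) if

$$\operatorname{dist}(\operatorname{grad}H(x),\partial f(x))\le\varepsilon.$$

For smooth $F$ this is the approximate KKT condition $\operatorname{dist}(-\operatorname{grad}F(x),\mathcal N(x))\le\varepsilon$. We use the latter definition for arbitrary smooth objectives.

Following [14], we use the regularized Lagrangian $F(x)+\langle\lambda,x\rangle-\frac\alpha2\|\lambda\|^2$, with $\lambda\in\mathcal C^\circ$. Given the past, an oracle returns a vector $\hat g_t$ with mean $\nabla F(x_t)$ and second moment at most $\varsigma^2$, where $\varsigma\ge1$.

**Algorithm 1.** Choose $x_0\in\mathcal K$ and set $\lambda_0=0$. For $t=0,\dots,T-1$, update

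$$x_{t+1}=\exp_{x_t}\!\big(-\eta P_{x_t}(\hat g_t+\lambda_t)\big),\qquad \lambda_{t+1}=\Pi_{\mathcal C^\circ}\big((1-\alpha)\lambda_t+x_t\big).$$

Draw $t<T$ uniformly and return $\bar x=\Pi_{\mathcal C}x_t/\|\Pi_{\mathcal C}x_t\|$. If the projection vanishes, return $x_0$.

### 3.2. Assumptions

**Assumption 1.** The set $\mathcal K$ is non-empty, closed and geodesically convex, with diameter at most $R<\pi$. The function $f$ is continuous and $\gamma$-convex on $\mathcal K$, with $\gamma\ge0$.

**Assumption 2.** The pair $(\mathcal K,f)$ is deterministic, and $H$ is given by (2.2).

*Notation.* We write $\nu$ for both the law $\mathsf N(0,s_1I/n)$ and its density, and $\mathbb B$ for a unit ball. For $g\sim\nu$, the *surrogate problem* is

$$\Psi(g)=\min_{x\in\mathcal K}\ f(x)-\langle g,x\rangle,$$

and $x(g)$ denotes a measurable choice of minimizer. The surrogate objective is geodesically convex wherever $\langle g,x\rangle\ge0$.

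### 3.3. Optimality of Stationary Points

**Theorem 1 (Global optimality).** *Suppose Assumptions 1 and 2 hold with $\gamma>\gamma_c$, and let $\rho>0$. There are $\varepsilon,c,n_0>0$, depending only on $(\xi,\gamma,R,\rho)$, with the following property. For $n\ge n_0$ and any fixed 1-Lipschitz function $\varphi$, with probability at least $1-e^{-cn}$, every $\varepsilon$-stationary point $x$ satisfies*

$$F(x)-\min_{\mathcal K}F\le\rho,\qquad |F(x)-\mathbb E\Psi(g)|\le\rho,\qquad|\varphi(x)-\mathbb E\varphi(x(g))|\le\rho.$$

At a fixed point, the noise Hessian has norm about $2\sqrt{s_2}$, while $\gamma_c<\sqrt{s_2}$. The theorem therefore covers non-convex objectives.

The effect is strongest for $H(x)=\frac12\langle x,Zx\rangle$, where $Z$ is a GOE matrix with off-diagonal variance $1/n$. Then $s_1=s_2=1$ and $\gamma_c=0$, and rescaling $Z$ keeps $\gamma_c=0$. The flat analogue is false. On the unit ball with $f=\gamma\|x\|^2/2$ and $\gamma<2$, the origin is stationary and has optimality gap $1-\gamma/2+o(1)$.

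Theorem 1 follows from a statement about the noise. At a stationary point, the linear function that matches $H$ to first order is close to a typical sample from $\nu$.

**Theorem 2 (Gaussian gradients).** *Suppose Assumptions 1 and 2 hold with $\gamma\ge\gamma_c$, and let $\rho>0$. There are $\varepsilon,c,n_0>0$, depending only on $(\xi,\gamma,\rho)$, with the following property. Let $n\ge n_0$, and let $\mathcal A$ be a Borel set with $\nu(\mathcal A)\ge1/2$. With probability at least $1-e^{-cn}$, every $\varepsilon$-stationary point $x$ admits $\kappa\in[0,\sqrt{s_1}]$ such that*

$$\operatorname{dist}(\operatorname{grad}H(x)+\kappa x,\ \mathcal A)\le\rho.$$

*If $\gamma>\gamma_c$, then $\kappa$ can be chosen so that also $|H(x)-\kappa|\le\rho$.*

**Proposition 3 (Sharpness).** *If $0<\gamma<\gamma_c$, there are a spherical cap $\mathcal K$ of fixed radius less than $\pi/2$, a linear function $f$ that is $\gamma$-convex on $\mathcal K$, and $\rho>0$, such that $\min_{\mathcal K}F\ge\mathbb E\Psi(g)+\rho$ with probability tending to one.*

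This is a form of the known breakdown of replica symmetry [8]. We include a short direct proof.

### 3.4. Convergence of the Algorithm

**Theorem 4 (Global convergence).** *In the setting of Theorem 1, suppose that $f$ extends to a $C^2$ function on the unit ball, with gradient and Hessian bounded by $B_f$. There are $\alpha,\eta_0,T_0,c,n_0>0$, depending only on $(\xi,\gamma,R,B_f,\rho)$, such that for $n\ge n_0$ the following holds with probability at least $1-e^{-cn}$ over $H$.*

*For every $x_0\in\mathcal K$, Algorithm 1 with $\eta=\eta_0/\varsigma^2$ and $T=\lceil T_0\varsigma^2\rceil$ returns, with probability at least $1-\rho$, a feasible point satisfying $F(\bar x)\le\min_{\mathcal K}F+\rho$.*

The starting point may depend on the noise in any way.

## 4. Applications

### 4.1. Cone-Constrained PCA

Let $X=\beta vv^T+Z$, where $\beta>0$, $v\in\mathcal K$, and $Z$ is as above. We maximize $\frac12\langle x,Xx\rangle$ over a set $\mathcal K$ as in Assumption 1. For $g\sim\mathsf N(0,I/n)$, define

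$$a(t)=\mathbb E\langle v,\Pi_{\mathcal C}(g+tv)\rangle,\qquad b(t)=\big(\mathbb E\|\Pi_{\mathcal C}(g+tv)\|^2\big)^{1/2}.$$

**Corollary 5.** *Suppose that $\langle v,x\rangle\ge0$ on $\mathcal K$ and that $a(0)\ge a_0>0$. Then the equation $m=a(\beta m)/b(\beta m)$ has a unique solution $m_*\in(0,1]$.*

*For every $\rho>0$ there are $\varepsilon,c,n_0>0$, depending only on $(\beta,a_0,\rho)$, such that for $n\ge n_0$, with probability at least $1-e^{-cn}$, every $\varepsilon$-stationary point satisfies*

$$|\langle v,x\rangle-m_*|\le\rho,\qquad \big|\langle x,Xx\rangle-\big(2b(\beta m_*)-\beta m_*^2\big)\big|\le\rho.$$

The maximum likelihood estimator is one of these points. The sign condition holds for every self-dual cone and its subcones, including the orthant and the positive semidefinite cone.

The conclusion also covers $\varepsilon/2$-stationary points for $X+E$, where $E$ is any adversarially chosen symmetric matrix with $\|E\|\le\varepsilon/2$. Indeed, such points are $\varepsilon$-stationary for $X$.

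### 4.2. Non-negative PCA

For the orthant, $a(0)=\|v\|_1/\sqrt{2\pi n}$. The corollary thus applies at every $\beta>0$ to the spikes used in [14], which are constant on a fixed fraction of the coordinates. The limiting value and overlap agree with those found for the global maximizer in [17].

Take $\hat g_t=-n(x_t)_iXe_i$, with $i$ uniform. This oracle is unbiased and has second moment at most $n\|X\|^2$. By Lemma 9 below, Algorithm 1 attains any fixed accuracy after $O(n)$ column reads, from any non-negative unit vector. The total cost is $O(n^2)$.

## 5. Proofs

### 5.1. Proof of Theorem 2 (Gaussian Gradients)

We need three lemmas. The first is a spherical version of Minty's parametrization [16].

**Lemma 6.** *There is a monotone 1-Lipschitz map $p:\mathbb R^n\to\mathbb R^n$ with the following property. Let $\delta\in(0,1]$, $\mu\in\partial f(x)$, $\|\mu\|\le B$, and $y_*=(1+\delta)x+\mu$. Then $p(y_*)=x$. On the open ball of radius $\delta/(4B+16)$ about $y_*$ we have $\|p\|=1$, and almost everywhere*

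$$\nabla p=(\nabla p)^T,\qquad 0\preceq\nabla p\preceq\frac{I}{1+\gamma},\qquad(\nabla p)p=0.$$

For the second lemma, fix $\delta\in(0,1/4]$ and an integer $L\ge2\delta^{-2}$. Let $\zeta,\zeta_0,\zeta_1,\dots$ be independent with law $\mathsf N(0,I/n)$. Put

$$\sigma_\ell=\delta^{\ell+2},\qquad\tau_\ell=\sigma_\ell\sqrt{1-\delta^2},\qquad p_\ell(y)=\mathbb E\,p(y+\sigma_\ell\zeta).$$

Along a path $y_{\ell+1}=y_\ell+\tau_\ell\zeta_\ell$, the linearization errors are

$$\Delta_\ell=\tau_\ell^{-1}\big\|p_{\ell+1}(y_{\ell+1})-p_\ell(y_\ell)-\tau_\ell\nabla p_\ell(y_\ell)\zeta_\ell\big\|,\qquad 0\le\ell<L.$$

**Lemma 7 (Differentiation).** *For every 1-Lipschitz map $p:\mathbb R^n\to\mathbb R^n$ and every fixed $y_0$,*

$$\mathbb P\big(\Delta_\ell>\delta\text{ for all }\ell<L\big)\le\exp(-nL\delta^6/72).$$

For the third lemma, let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. For $u\in(0,1]$ put

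$$\Omega_u(w)=u\int\log|w-\sqrt{s_2u}\,t|\ \mathrm{sc}(dt),$$

and let $\Omega_0=0$. Let $\kappa_u\in[0,\sqrt{s_1}]$ solve $\kappa(\kappa+\gamma)=s_1u$. We interpret $0\log0$ as $0$.

**Lemma 8.** *The function $\Omega_u(w)$ is jointly continuous, and the following hold.*

*(a) Let $G_j$ be a $j\times j$ GOE matrix with off-diagonal variance $s_2/n$, where $j\le n$. For $w$ in a fixed compact set and $n\ge n_0(\delta)$,*

$$\mathbb E\det\big((wI-G_j)^2+\delta I\big)^{1/2}\le\exp\big(n\Omega_{j/n}(w)+n\omega(\delta)\big),$$

*where $\omega(\delta)\to0$ as $\delta\to0$.*

*(b) If $\gamma\ge\gamma_c$, then for all real $z$,*

$$\Omega_u(z+\gamma)-\frac{z^2}{2(s_1+s_2)}\le u\log(\kappa_u+\gamma)-\frac{\kappa_u^2}{2s_1}.$$

*If $\gamma>\gamma_c$, equality holds only when $\theta z=\kappa_u$.*

We now prove the theorem. We choose $\delta$ small, then $L$ large, then $n_0$ large, and we set $\varepsilon=\sigma_L$. The constants $C$ and those in $O(\cdot)$ depend only on $\xi$ and $\gamma$. We write $U\lessapprox V$ if $U\le e^{\omega(\delta)n}V$ for $n\ge n_0(\delta,L)$. Here $\omega(\delta)>0$ tends to zero with $\delta$ and does not depend on $L,f,\mathcal K,\mathcal A$.

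**Step 1: Deterministic linearizations.** Let $Y$ be the union of the open balls of radius $3\sigma_0$ about all the points $y_*$ of Lemma 6. Fix $y\in Y$ and $\ell\le L$. If $\|\zeta\|\le2$, then $y+\sigma_\ell\zeta$ lies in a ball covered by that lemma. Define

$$\hat x=\frac{p_\ell(y)}{\|p_\ell(y)\|},\qquad P=P_{\hat x},\qquad D=P\,\mathbb E\big[\nabla p(y+\sigma_\ell\zeta);\ \|\zeta\|\le2\big]\,P.$$

These objects do not depend on $H$. The matrix $D$ is symmetric and satisfies $0\preceq D\preceq P/(1+\gamma)$.

The vector $p(y+\sigma_\ell\zeta)$ has second moment $1+o(1)$ and total variance at most $\sigma_\ell^2$. Hence $\|p_\ell(y)-\hat x\|\le2\sigma_\ell^2$ for large $n$, and $\|p(y)-\hat x\|\le2\sigma_\ell$. The identity $(\nabla p)p=0$ then gives $\|\nabla p(y+\sigma_\ell\zeta)\hat x\|\le4\sigma_\ell$ when $\|\zeta\|\le2$. Consequently,

$$\|D-\nabla p_\ell(y)\|=O(\delta^2),\qquad\langle y,\hat x\rangle=1+O(\delta),\qquad\|y\|=O(1). \tag{5.1}$$

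Write $z=z(\hat x)$ and $G=G(\hat x)$. On $\hat x^\perp$, define

$$J=I+\big((z-1)I-G\big)D.$$

For $\ell<L$, let $\mathcal E_\ell$ be the random set of $y\in Y$ satisfying the following conditions.

1. We have $|z|\le B$ and $\|G\|\le B$.
2. We have $\operatorname{grad}H(\hat x)-Py\in\sigma_\ell(J\mathbb B+C\delta\mathbb B)$, with the balls taken in $\hat x^\perp$.
3. No $\kappa\in[0,\sqrt{s_1}]$ satisfies $\operatorname{dist}(Py+\kappa\hat x,\mathcal A)\le\rho/2$ together with, if $\gamma>\gamma_c$, the bound $|H(\hat x)-\kappa|\le\rho/2$.

Let $\mathcal E_L$ be the set of $y\in Y$ for which $\|\operatorname{grad}H(\hat x)-Py\|\le C\sigma_L$ at level $L$.

**Step 2: A counterexample occupies volume.** Fix a realization of $H$ satisfying (G2). Suppose that an $\varepsilon$-stationary point $x$ violates the conclusion of the theorem. Choose $\mu\in\partial f(x)$ within $\varepsilon$ of $\operatorname{grad}H(x)$, and put $y_*=(1+\delta)x+\mu$. Then $\|\mu\|\le B$, and

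$$\nabla H(x)=y_*+(z(x)-1-\delta)x+O(\sigma_L). \tag{5.2}$$

It follows that $y_*+\sigma_L\mathbb B\subset\mathcal E_L$.

Draw $y_L$ uniformly from this ball, and generate the path backwards by $y_\ell=y_{\ell+1}-\tau_\ell\zeta_\ell$. Let $\mathcal T$ be the event that $|\|\zeta_\ell\|-1|\le\delta$ for all $\ell<L$. It has probability at least $1/2$ for large $n$. On $\mathcal T$ we have $\|y_\ell-y_*\|\le2\sigma_\ell$ for all $\ell$.

We claim that on $\mathcal T$, the bound $\Delta_\ell\le\delta$ implies $y_\ell\in\mathcal E_\ell$. Put $y=y_\ell$ and $h=y_*-y$. Then

$$\|h-\tau_\ell\zeta_\ell\|\le2\delta\sigma_\ell,\qquad\|h\|\le(1+3\delta)\sigma_\ell,\qquad\|x-p_{\ell+1}(y_{\ell+1})\|\le3\delta\sigma_\ell.$$

Together with $\Delta_\ell\le\delta$ and Step 1, these bounds give

$$x=\hat x+Dh+O(\delta\sigma_\ell).$$

Apply $P$ to (5.2) and expand $\nabla H$ about $\hat x$, using (G2). This yields

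$$\operatorname{grad}H(\hat x)+GDh=Py+Ph+(z-1)Dh+O(\delta\sigma_\ell).$$

Thus $\operatorname{grad}H(\hat x)-Py=JPh+O(\delta\sigma_\ell)$, which gives condition 2. Condition 1 follows from (G2).

Moreover, $\operatorname{grad}H(x)=Py+O(\delta)$ and $x=\hat x+O(\delta)$. A value of $\kappa$ violating condition 3 would therefore verify the theorem at $x$. This proves the claim.

Let $Q(y)$ be the probability that the backward path from $y_L=y$ satisfies $\mathcal T$ and has $\Delta_\ell>\delta$ for all $\ell$. This function does not depend on $H$. Define

$$M_L=\frac{\int_{\mathcal E_L}Q(y)\,dy}{\operatorname{vol}(\sigma_L\mathbb B)},\qquad M_\ell=\frac{\operatorname{vol}(\mathcal E_\ell)}{\operatorname{vol}(\sigma_\ell\mathbb B)}\quad(\ell<L).$$

Recall that $\operatorname{vol}(\mathbb B)\le(2\pi e/n)^{n/2}$ in $\mathbb R^n$. Hence, on $\{\|\zeta_\ell\|\ge1-\delta\}$, the density of $y_\ell$ given $y_{\ell+1}$ is at most $e^{2\delta n}/\operatorname{vol}(\sigma_\ell\mathbb B)$. By the claim, the existence of a counterexample forces

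$$\frac12\le M_L+e^{2\delta n}\sum_{\ell<L}M_\ell. \tag{5.3}$$

It remains to show that the right side has exponentially small expectation over $H$.

**Step 3: Paths with no good scale.** By (G1), $\mathbb P(y\in\mathcal E_L)\le(C\sigma_L)^{n-1}$. For fixed increments, the map $y_L\mapsto y_0$ is a translation. On $\mathcal T$, it sends $Y$ into $C\mathbb B$. Fubini's theorem and Lemma 7 give

$$\int_YQ(y)\,dy\le\operatorname{vol}(C\mathbb B)\,e^{-nL\delta^6/72}.$$

Therefore $\mathbb EM_L\le\sigma_L^{-1}C^ne^{-nL\delta^6/72}$. Since $C$ does not depend on $L$, we can choose $L$ so that $\mathbb EM_L\le e^{-n}$ for large $n$.

**Step 4: The count at a good scale.** Fix $\ell<L$. Comparing support functions by the Cauchy–Schwarz inequality gives

$$J\mathbb B+C\delta\mathbb B\subset(1+C^2\delta)^{1/2}(JJ^T+\delta I)^{1/2}\mathbb B.$$

Condition 2 places $\operatorname{grad}H(\hat x)$ within $O(\delta)$ of $Py$. By (G1), this gradient is independent of $(z,G,H(\hat x))$. Integrating its density, we obtain

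$$\mathbb EM_\ell\lessapprox\int_Y\nu(Py)\ \mathbb E\big[\det(J^TJ+\delta I)^{1/2};\ \text{conditions 1 and 3}\big]\,dy. \tag{5.4}$$

Diagonalize $(1+\gamma)D$ on $\hat x^\perp$, with orthonormal eigenvectors $e_i$ and eigenvalues $d_i\in[0,1]$. The square root of the determinant in (5.4) is the norm of the exterior product of the vectors $(Je_i,\sqrt\delta\,e_i)$. The $i$-th vector is affine in $d_i$, and the others do not involve $d_i$. The norm is thus convex in each $d_i$ separately. It is therefore bounded by the multilinear interpolation of its values on $\{0,1\}^{n-1}$.

At a vertex with support $S$ of size $j$,

$$J=\begin{pmatrix}U&0\\V&I\end{pmatrix},\qquad U=\frac{(z+\gamma)I-G_{SS}}{1+\gamma},\qquad V=-\frac{G_{S^cS}}{1+\gamma}.$$

Taking a Schur complement and using $\|G\|\le B$ gives

$$\begin{aligned}\det(J^TJ+\delta I)&=(1+\delta)^{n-1-j}\det\Big(U^2+\delta I+\tfrac{\delta}{1+\delta}V^TV\Big)\\&\le\frac{(1+\delta)^n}{(1+\gamma)^{2j}}\det\big(((z+\gamma)I-G_{SS})^2+C\delta I\big).\end{aligned}$$

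Define

$$A_j(y)=(1+\gamma)^{-j}\sum_{|S|=j}\ \prod_{i\in S}d_i\prod_{i\notin S}(1-d_i).$$

Condition 3 does not involve $G$. Lemma 8(a) therefore gives

$$\mathbb EM_\ell\lessapprox\sum_{j<n}\int_Y\nu(Py)A_j(y)\ \mathbb E\big[e^{n\Omega_{j/n}(z+\gamma)};\ |z|\le B,\ \text{condition 3}\big]\,dy. \tag{5.5}$$

Fix $j$, write $\kappa=\kappa_{j/n}$, and define

$$\Gamma(y)=y+(\kappa+\delta-1)p_\ell(y).$$

This smooth map is injective, because $p_\ell$ is monotone and 1-Lipschitz and $\kappa+\delta>0$. By (5.1), $\Gamma(y)=Py+\kappa\hat x+O(\delta)$ on $Y$. Hence

$$\nu(Py)\,e^{-n\kappa^2/(2s_1)}\lessapprox\nu(\Gamma(y)). \tag{5.6}$$

We also have

$$A_j(y)(\kappa+\gamma)^j\le\sum_iA_i(y)(\kappa+\delta+\gamma)^i=\det\big(I+(\kappa+\delta-1)D\big)\lessapprox|\det\nabla\Gamma(y)|. \tag{5.7}$$

The last step holds because $I+(\kappa+\delta-1)D\succeq\delta I$, and this matrix differs from $\nabla\Gamma(y)$ by $O(\delta^2)$.

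Condition 3 implies that $\operatorname{dist}(\Gamma(y),\mathcal A)>\rho/4$, or else that $\gamma>\gamma_c$ and

$$|\theta z-\kappa|>\rho/4\qquad\text{or}\qquad|H(\hat x)-\theta z|>\rho/4.$$

On the first of these two events, compactness gives a uniform gap in Lemma 8(b). The second is independent of $z$ and is exponentially unlikely. Thus the expectation in (5.5) is

$$\lessapprox(\kappa+\gamma)^je^{-n\kappa^2/(2s_1)}\Big(e^{-c_1n}+\mathbf 1\{\operatorname{dist}(\Gamma(y),\mathcal A)>\rho/4\}\Big),$$

where $c_1>0$ depends only on $(\xi,\gamma,\rho)$.

Insert (5.6) and (5.7), and change variables to $g=\Gamma(y)$. Gaussian concentration yields

$$\mathbb EM_\ell\lessapprox e^{-c_1n}+\nu\{g:\operatorname{dist}(g,\mathcal A)>\rho/4\}\le e^{-c_1n}+e^{-n\rho^2/(32s_1)}.$$

These exponents do not depend on $\delta$ or $L$. For small $\delta$, the right side of (5.3) therefore has exponentially small expectation. Markov's inequality and (G2) complete the proof. ∎

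### 5.2. Proof of Theorem 1 (Global Optimality)

We may assume $R>0$. Put $\gamma'=\gamma\sin(R)/R$. By (2.1), whenever $\kappa,\kappa'\ge-\gamma'/2$,

$$\|x-x'\|\le\frac2{\gamma'}\,\|(\mu+\kappa x)-(\mu'+\kappa'x')\|. \tag{5.8}$$

Let $x_\circ$ minimize $f$. Optimality of $x(g)$ gives $P_{x(g)}g\in\partial f(x(g))$ and $\langle g,x(g)\rangle\ge\langle g,x_\circ\rangle$. Hence $x(\cdot)$ is $2/\gamma'$-Lipschitz on the half-space $\{\langle g,x_\circ\rangle\ge-\gamma'/2\}$, whose measure tends to one.

Fix a small $\rho'>0$. Let $\mathcal A$ be the part of this half-space where $\Psi(g)$ and $\varphi(x(g))$ are within $\rho'$ of their means. The function $\Psi$ is 1-Lipschitz. The function $\varphi(x(g))$ has bounded oscillation and is Lipschitz on the half-space. Gaussian concentration therefore gives $\nu(\mathcal A)\ge1/2$ for large $n$.

Apply Theorem 2 with accuracy $\rho'$ and $\varepsilon\le\rho'$, and assume (G2). For each $\varepsilon$-stationary $x$, we obtain $\mu\in\partial f(x)$, $\kappa\in[0,\sqrt{s_1}]$ and $g\in\mathcal A$ such that

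$$\|\mu+\kappa x-g\|\le3\rho',\qquad|H(x)-\kappa|\le\rho'.$$

By (5.8), $\|x-x(g)\|\le6\rho'/\gamma'$. This proves the assertion about $\varphi$.

Both $\mu$ and $g$ have bounded norm. The subgradient inequalities at $x$ and $x(g)$ thus give $f(x)=f(x(g))+O(\rho')$, where constants now also depend on $R$. Moreover $H(x)=\langle g,x(g)\rangle+O(\rho')$. Hence $F(x)=\mathbb E\Psi+O(\rho')$.

A global minimizer is stationary, so it obeys the same estimate. Taking $\rho'$ small enough finishes the proof. ∎

### 5.3. Proof of Proposition 3 (Sharpness)

Choose $t>0$ such that $r=\sqrt{t^2+s_1}$ satisfies $r^2<s_2$ and $t^2/r>\gamma$. This is possible because $t^2/r\to\gamma_c$ as $r^2\to s_2$. Fix $v\in\mathbb S$ and write $m=\langle v,x\rangle$. The function $f=-tm$ is $\gamma$-convex on $\mathcal K=\{m\ge\gamma/t\}$. Since $t/r>\gamma/t$, we have $\mathbb E\Psi\to-r$.

Let $x$ maximize $H+tm$ over $\mathbb S$, and suppose that the maximum exceeds $r-2\rho$. For fixed real $\iota,\iota'$, the Sudakov–Fernique inequality and concentration give, with high probability,

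$$\max_{\mathbb S}\big(H+\iota z+(t+\iota')m\big)\le\Big((t+\iota')^2+\sum_kk\xi_k(1+\iota k)^2\Big)^{1/2}+o(1).$$

Taking $(\iota,\iota')=(\pm\sqrt\rho,0)$ and $(0,\pm\sqrt\rho)$ shows that $x$ satisfies

$$m=t/r+O(\sqrt\rho),\qquad z=(s_1+s_2)/r+O(\sqrt\rho). \tag{5.9}$$

By the Kac–Rice formula [1], the expected number of critical points satisfying (5.9) is at most

$$\int_{\mathbb S}p_x(-tP_xv)\ \mathbb E\big[|\det((z+tm)I-G)|;\ (5.9)\big]\,dx,$$

where $p_x$ is the density of $\operatorname{grad}H(x)$. By Lemma 8(a), its exponential rate is at most the supremum over (5.9) of

$$\frac12+\frac12\log\frac{1-m^2}{s_1}-\frac{t^2(1-m^2)}{2s_1}-\frac{z^2}{2(s_1+s_2)}+\Omega_1(z+tm).$$

At the center of (5.9), $z+tm=r+s_2/r$. Formula (C.1), with parameter $s_2/r$, evaluates the rate there as $\log q-\frac12(q-q^{-1})$, where $q=s_2/r^2>1$. This is negative.

For small $\rho$, with high probability there is therefore no such critical point. Hence $\min_{\mathcal K}F\ge-r+2\rho$. ∎

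### 5.4. Proof of Theorem 4 (Global Convergence)

**Lemma 9.** *Let $F$ be $C^2$ on the unit ball, with gradient and Hessian bounded by $B'$, and let $\varepsilon>0$. There are $\alpha,\eta_0,T_0$, depending only on $(B',\varepsilon)$, with the following property. From any $x_0\in\mathcal K$, Algorithm 1 with $\eta=\eta_0/\varsigma^2$ and $T=\lceil T_0\varsigma^2\rceil$ returns an $\varepsilon$-stationary point with probability at least $1-\varepsilon$.*

Take $\varepsilon\le\rho$ from Theorem 1. On the intersection of its event with (G2), apply Lemma 9 with $B'=B+B_f$. ∎

### 5.5. Proof of Corollary 5 (Constrained PCA)

Both $\Pi_{\mathcal C}$ and $\Pi_{\mathcal C^\circ}$ are monotone. Hence $a$ is non-decreasing, while

$$a(t)-t=-\mathbb E\langle v,\Pi_{\mathcal C^\circ}(g+tv)\rangle$$

is non-negative and non-increasing. Thus $t/a(t)$ is non-decreasing. On $[0,\beta]$ we also have $a_0\le a\le b\le1+\beta$ and $b'=a/b$. The function $\chi(t)=tb(t)/a(t)$ therefore satisfies

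$$\chi(t')-\chi(t)\ge\frac{t'}{a(t')}\big(b(t')-b(t)\big)\ge\frac{a_0(t'-t)^2}{(1+\beta)^2},\qquad 0\le t<t'\le\beta. \tag{5.10}$$

Since $\chi(0)=0$ and $\chi(\beta)\ge\beta$, there is a unique $t_*\in(0,\beta]$ with $\chi(t_*)=\beta$. This gives $m_*=t_*/\beta\ge a_0/(1+\beta)$.

Fix a small $\rho'$. Let $\mathcal A_t$ be the set of $g$ for which $\langle v,\Pi_{\mathcal C}(g+tv)\rangle$ and $\|\Pi_{\mathcal C}(g+tv)\|$ are within $\rho'$ of $a(t)$ and $b(t)$, respectively. Its measure tends to one uniformly.

The function $f_t=-t\langle v,\cdot\rangle$ is $0$-convex on $\mathcal K$, and $\gamma_c=0$. Apply Theorem 2 to $(f_t,\mathcal A_t)$ with accuracy $\rho'$, and choose $\varepsilon$ so that $2\varepsilon$ is at most both $\rho'$ and the resulting tolerance. Take a union bound over an $\varepsilon$-net of values $t\in[0,\beta]$.

Let $x$ be $\varepsilon$-stationary, with multiplier $\lambda\in\mathcal N(x)$ and overlap $m=\langle v,x\rangle$. Choose $t$ in the net within $\varepsilon$ of $\beta m$. Then $\mu=\lambda-tP_xv\in\partial f_t(x)$ is within $2\varepsilon$ of $P_xZx$. So $\mu+\kappa x$ is within $2\rho'$ of $\mathcal A_t$ for some $\kappa\ge0$. Moreover,

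$$\Pi_{\mathcal C}(\mu+\kappa x+tv)=\Pi_{\mathcal C}\big(\lambda+(\kappa+tm)x\big)=(\kappa+tm)x.$$

It follows that

$$\kappa+tm=b(t)+O(\rho'),\qquad(\kappa+tm)m=a(t)+O(\rho'). \tag{5.11}$$

With constants depending on $(\beta,a_0)$, this gives $\chi(t)=\beta+O(\rho')$. By (5.10), $m=m_*+O(\sqrt{\rho'})$.

Now put $m_1=a_0/(2+2\beta)$. For small $\rho'$ we have $m\ge m_1$ and $t\ge\beta m_1$. Repeat the argument on $\mathcal K\cap\{\langle v,\cdot\rangle\ge m_1\}$, decreasing $\varepsilon$ if necessary. On this set $f_t$ is $\beta m_1^2$-convex, so (5.11) holds with $\kappa=\frac12\langle x,Zx\rangle+O(\rho')$. Therefore

$$\langle x,Xx\rangle=\beta m^2+2\big(b(t)-tm\big)+O(\rho')=2b(t_*)-\beta m_*^2+O(\sqrt{\rho'}).\qquad∎$$

## 6. Discussion and Final Remarks

Above the threshold (1.2), a noisy geodesically convex program on the sphere can be solved to any fixed accuracy by any method that finds approximately stationary points. The geometric source of this effect is the term $zI$ in the Riemannian Hessian $zI-G$ of $-H$. This term is absent in flat space, and at stationary points it offsets the random matrix $G$.

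The results have three limitations.

- The tolerance $\varepsilon$ is independent of $n$, but our proof makes it at least exponentially small in a power of $1/\rho$. For non-negative PCA, message passing from its prescribed start has a much better dependence on the accuracy [17].
- We control the values and statistics of stationary points, but do not prove that they are all close to one point. For linear $f$ without constraints, [12] locates all approximate critical points.
- Proposition 3 establishes sharpness for the formula for the value. It does not exhibit suboptimal stationary points for every $\gamma<\gamma_c$.

Lemma 7 concerns arbitrary Lipschitz maps. It may therefore be useful for other non-smooth random problems, including those on the products of spheres and rotation groups considered in [14].

## Appendix A. Proof of Lemma 6

Let

$$\mathcal U=\{rx+\mu:\ x\in\mathcal K,\ \mu\in\partial f(x),\ r>1\},$$

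and set $p(rx+\mu)=x$. By (2.1), this is well defined, and

$$\langle y-y',p(y)-p(y')\rangle\ge\|p(y)-p(y')\|^2\quad\text{on }\mathcal U.$$

Equivalently, $2p-I$ is 1-Lipschitz. Extend $2p-I$ to $\mathbb R^n$ by Kirszbraun's theorem. The extended map $p$ is monotone and 1-Lipschitz.

For $y=rx+\mu$, $x'\in\mathcal K$ and $d=d(x,x')$, the subgradient inequality and the bound $0\le d-\sin d\le d^3/6$ give

$$f(x')-\langle y,x'\rangle-f(x)+\langle y,x\rangle\ge r(1-\cos d)-\|\mu\|d^3/6. \tag{A.1}$$

Put $d_0=\delta/(B+4)$, and suppose $\|y-y_*\|<d_0/4$. At $d=d_0$, the right side of (A.1) for $y_*$ is at least $d_0^2/4$. Hence a minimizer $x'$ of $f-\langle y,\cdot\rangle$ over $\mathcal K\cap\{d(x,\cdot)\le d_0\}$ has $d(x,x')<d_0$. It is thus a local minimizer on $\mathcal K$, and $P_{x'}y\in\partial f(x')$. Also,

$$\langle y,x'\rangle\ge1+\delta-(B+3)d_0>1.$$

So the whole ball lies in $\mathcal U$, where $\|p\|=1$.

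On this ball, define $\Phi(y)=\langle y,p(y)\rangle-f(p(y))$. Applying (A.1) in both directions gives

$$\Phi(y')-\Phi(y)=\langle y'-y,p(y)\rangle+O(\|y'-y\|^2).$$

Thus $p=\nabla\Phi$, and $\nabla p$ is symmetric almost everywhere. Letting $y'\to y$ in (2.1) gives $\nabla p\succeq(1+\gamma)(\nabla p)^2$, which is the stated spectral bound. Differentiating $\|p\|^2=1$ gives $(\nabla p)p=0$. ∎

## Appendix B. Proof of Lemma 7

Write $D_\ell=\nabla p_\ell(y_\ell)$ and $V_\ell=\|D_\ell\|_F^2/n\in[0,1]$. Since $\sigma_\ell^2=\sigma_{\ell+1}^2+\tau_\ell^2$, both $p_\ell(y_\ell)$ and $D_\ell$ are martingales. Let $\mathbb E_\ell$ denote expectation over $\zeta_\ell$. The Gaussian Poincaré inequality gives

$$\mathbb E_\ell\Delta_\ell^2\le\frac1n\,\mathbb E_\ell\|D_{\ell+1}-D_\ell\|_F^2=\mathbb E_\ell V_{\ell+1}-V_\ell.$$

As $2\delta\Delta_\ell-\delta^2\le\Delta_\ell^2$, the variable

$$U_\ell=2\delta\Delta_\ell-\delta^2-(V_{\ell+1}-V_\ell)$$

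satisfies $\mathbb E_\ell U_\ell\le0$.

For a unit vector $e$, commuting derivatives and integrating by parts gives

$$\partial_e\nabla p_{\ell+1}(y)=\frac{\sqrt n}{\sigma_{\ell+1}}\,\mathbb E\big[\partial_ep(y+\sigma_{\ell+1}\zeta)\,(\sqrt n\,\zeta)^T\big].$$

Since $\|\partial_ep\|\le1$, Bessel's inequality bounds the Frobenius norm of this matrix by $\sqrt n/\sigma_{\ell+1}$. Thus $V_{\ell+1}$ is $2/\delta$-Lipschitz in $\zeta_\ell$. The error $\Delta_\ell$ is 2-Lipschitz, so $U_\ell$ is $3/\delta$-Lipschitz. Gaussian concentration gives

$$\mathbb E_\ell e^{tU_\ell}\le\exp\big(9t^2/(2n\delta^2)\big),\qquad t\ge0.$$

If every $\Delta_\ell$ exceeds $\delta$, then $\sum_\ell U_\ell\ge L\delta^2-1\ge L\delta^2/2$. By Chernoff's bound, this has probability at most $\exp(-nL\delta^6/72)$. ∎

## Appendix C. Proof of Lemma 8

The function $\Omega_u$ is even. For $u>0$, the logarithmic potential of the semicircle law gives

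$$\Omega_u(w)=\begin{cases}\dfrac u2\log(s_2u)-\dfrac u2+\dfrac{w^2}{4s_2},&0\le w\le2\sqrt{s_2u},\\[2mm] u\log r+\dfrac{s_2u^2}{2r^2},&w=r+\dfrac{s_2u}r,\quad r\ge\sqrt{s_2u}.\end{cases} \tag{C.1}$$

Joint continuity, including at $u=0$, follows.

(a) The function $t\mapsto\frac12\log((w-t)^2+\delta)$ is $\delta^{-1/2}$-Lipschitz. Its sum over the eigenvalues of $G_j$ is therefore an $O(\delta^{-1/2})$-Lipschitz function of the underlying standard Gaussians. The logarithm of its exponential moment exceeds its mean by $O(1/\delta)$.

By Wigner's theorem, that mean equals

$$\frac j2\int\log\big((w-\sqrt{s_2j/n}\,t)^2+\delta\big)\,\mathrm{sc}(dt)+o(n),$$

uniformly in $j\le n$ and $w$. After division by $n$, the main term is a continuous function of $(j/n,w)$ that decreases to $\Omega_{j/n}(w)$ as $\delta\downarrow0$. By Dini's theorem, the convergence is uniform on compact sets.

(b) The case $u=0$ is immediate. For $u>0$, put

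$$\Lambda(w)=\Omega_u(w)-\frac{(w-\gamma)^2}{2(s_1+s_2)}.$$

For $w>0$ we have $\Lambda(-w)\le\Lambda(w)$. On $[0,2\sqrt{s_2u}]$ the derivative $\Lambda'$ is affine, with endpoint values

$$\frac{\gamma}{s_1+s_2}\ge0,\qquad\frac{\gamma-\sqrt u\,(s_2-s_1)/\sqrt{s_2}}{s_1+s_2}\ge0.$$

All three inequalities are strict when $\gamma>\gamma_c$.

Beyond this interval,

$$\Lambda'(w)=\frac ur-\frac{w-\gamma}{s_1+s_2}$$

decreases strictly to $-\infty$. It vanishes when $r(r-\gamma)=s_1u$, that is, at $r=\kappa_u+\gamma$. This point is therefore a global maximizer, and it is unique if $\gamma>\gamma_c$. There $w-\gamma=\kappa_u/\theta$, and (C.1) gives $\Lambda=u\log r-\kappa_u^2/(2s_1)$. ∎

## Appendix D. Proof of Lemma 9

We use a two-time-scale argument, as in [15]. Take $\alpha,\eta_0\le1$, and define

$$\lambda^*(x)=\frac{\Pi_{\mathcal C^\circ}x}{\alpha},\qquad F_\alpha(x)=F(x)+\frac{\operatorname{dist}^2(x,\mathcal C)}{2\alpha}.$$

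Then $\nabla F_\alpha=\nabla F+\lambda^*$. On the unit ball, this gradient has norm and Lipschitz constant at most $B'+1/\alpha$.

For fixed $x$, the dual update is a $(1-\alpha)$-contraction with fixed point $\lambda^*(x)$. Also $\|\lambda_t\|\le1/\alpha$, so each primal step has $L^2$ length at most $2\eta\varsigma/\alpha$. The tracking error $e_t=\|\lambda_t-\lambda^*(x_t)\|_{L^2}$ therefore satisfies

$$e_0=0,\qquad e_{t+1}\le(1-\alpha)e_t+2\eta\varsigma/\alpha^2.$$

Hence $e_t\le2\eta\varsigma/\alpha^3$. Expanding $F_\alpha$ along the primal geodesic gives

$$\mathbb EF_\alpha(x_{t+1})\le\mathbb EF_\alpha(x_t)-\frac\eta2\,\mathbb E\|\operatorname{grad}F_\alpha(x_t)\|^2+C_{\alpha,B'}\,\eta\eta_0.$$

Set $T_0=\eta_0^{-3/2}$, so that $\eta_0^{-1/2}\le\eta T\le2\eta_0^{-1/2}$. If $\eta_0$ is small enough, the error terms sum to at most one. The oscillation of $F$ is at most $2B'$, and $F_\alpha(x_0)=F(x_0)$. For uniform $t<T$, we conclude that

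$$\mathbb E\operatorname{dist}^2(x_t,\mathcal C)\le2\alpha(2B'+1),\qquad\mathbb E\|\operatorname{grad}F_\alpha(x_t)\|^2\le2(2B'+1)\sqrt{\eta_0}.$$

Suppose that $r=\operatorname{dist}(x_t,\mathcal C)\le1/2$ and $\|\operatorname{grad}F_\alpha(x_t)\|\le1$. Then $\|\bar x-x_t\|\le2r$ and $\lambda^*(x_t)\in\mathcal N(\bar x)$. Moreover,

$$\sqrt{1-r^2}\,\|\lambda^*(x_t)\|=\|P_{x_t}\lambda^*(x_t)\|\le B'+1.$$

It follows that

$$\|\operatorname{grad}F(\bar x)+\lambda^*(x_t)\|\le\|\operatorname{grad}F_\alpha(x_t)\|+C_{B'}\,r.$$

Choose $\alpha$ small, then $\eta_0$ small, and apply Markov's inequality. ∎
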